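# A short convergence proof for two adaptive subgradient extragradient methods for bilevel pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan and Cho proposed two inertial subgradient extragradient methods for bilevel variational inequalities in real Hilbert spaces. We give a short, self-contained proof of their strong convergence theorems under the original assumptions. The upper-level operator is strongly monotone and Lipschitz continuous. The lower-level problem is solvable, and its operator is pseudomonotone, is Lipschitz continuous (first method) or uniformly continuous (second method), and has a weakly sequentially lower semicontinuous norm on the feasible set. The proof examines only the iterations at which the distance to the solution fails to drop by a fixed multiple of the outer stepsize. It needs no preliminary bound on the iterates and no lemma on recursive inequalities. For the second method, it also avoids two estimates of the original paper that fail in general.

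**Keywords:** Bilevel variational inequality; Subgradient extragradient method; Hybrid steepest descent; Pseudomonotone operator; Strong convergence

**MSC:** 47J20; 47J25; 65K15

## 1. Introduction and preliminaries

Let $\mathcal H$ be a real Hilbert space and let $C\subset\mathcal H$ be nonempty, closed, and convex. We begin with the classes of operators that occur below.

**Definition 1.1.** An operator $M:\mathcal H\to\mathcal H$ is called

(i) *$L$-Lipschitz continuous* if $\|Mx-My\|\le L\|x-y\|$ for all $x,y$;

(ii) *$\beta$-strongly monotone*, where $\beta>0$, if $\langle Mx-My,x-y\rangle\ge\beta\|x-y\|^2$ for all $x,y$;

(iii) *pseudomonotone* if, for all $x,y$, the inequality $\langle Mx,y-x\rangle\ge0$ implies $\langle My,y-x\rangle\ge0$.

Given $F,M:\mathcal H\to\mathcal H$, the bilevel variational inequality problem is to

$$\text{find } p\in\Omega \text{ such that } \langle Fp,q-p\rangle\ge0\quad\forall q\in\Omega, \tag{BVIP}$$

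where $\Omega$ is the solution set of the lower-level problem

$$\text{find } q\in C \text{ such that } \langle Mq,x-q\rangle\ge0\quad\forall x\in C. \tag{VIP}$$

Korpelevich's extragradient method [2] for (VIP) projects onto $C$ twice per iteration. Censor, Gibali, and Reich [3] replaced the second projection by one onto a half-space. Dong, Jiang, and Gibali [4] combined this with the stepsize of the projection and contraction methods [5,6]. Thong and Hieu [7] treated (BVIP) by adding Yamada's hybrid steepest descent step [8]. Tan and Cho [1] then introduced inertia and two stepsize rules that need no Lipschitz constant of $M$. Their main results are the strong convergence theorems [1, Theorems 2.1 and 2.2].

The proof of the first theorem in [1] bounds the iterates by Yamada's contraction lemma, derives two recursive inequalities, and applies the lemma of Saejung and Yotkaew [9]. Two supporting lemmas are taken from other papers, and the proof of the second theorem is left to the reader.

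A more conceptual route is offered by the general theory of hybrid steepest descent for quasi-nonexpansive operators; see Aoyama and Kohsaka [10], Cegielski [11], Cegielski, Reich, and Zalas [12], and Gibali, Reich, and Zalas [13]. A recent finite-dimensional treatment of the Halpern case is given in [14]. The proofs of this kind known to us also bound the whole sequence first and then call on one or more lemmas about real sequences.

The purpose of this paper is to show that both stages can be dropped. We prove the two theorems of [1] under their original assumptions, which are listed in Section 2. We look only at the indices where the distance to the solution fails to decrease by $\varepsilon$ times the outer stepsize. At these indices a single inequality gives both boundedness and the final estimate.

This argument combines two older ideas. Passing to the last index at which a sequence fails to decrease is Maingé's device [15]. Measuring the decrease against a nonsummable stepsize is classical for subgradient methods [16]; see also Solodov [17] in the bilevel setting. Lemma 1.2 below is close in content to the results of [10–12], and our contribution is its proof. The other lemmas are short versions of known arguments, credited where they appear.

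We write $\to$ and $\rightharpoonup$ for strong and weak convergence. The projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive, and for $v\in K$,

$$v=P_Ku\iff\langle u-v,x-v\rangle\le0\quad\forall x\in K. \tag{1.1}$$

Beyond this, we use only Banach's fixed point theorem and the elementary properties of weak convergence. We close the section with two lemmas. The first is classical (cf. [18]).

**Lemma 1.1.** *If $M$ is continuous and pseudomonotone, then*

$$\Omega=\{q\in C:\langle Mx,x-q\rangle\ge0\ \ \forall x\in C\}.$$

*If also $\Omega\ne\emptyset$ and $F$ is $\beta$-strongly monotone and $L_F$-Lipschitz continuous, then (BVIP) has exactly one solution.*

**Proof.** Pseudomonotonicity gives the inclusion "$\subset$". For the converse, replace $x$ by $q+t(x-q)$, divide by $t$, and let $t\downarrow0$. Hence $\Omega$ is closed and convex. By (1.1), the solutions of (BVIP) are the fixed points of $P_\Omega(I-\beta L_F^{-2}F)$, which is a contraction with constant $(1-\beta^2/L_F^2)^{1/2}$. □

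The second lemma is the core of the paper.

**Lemma 1.2.** *Let $F$ be $\beta$-strongly monotone and $L_F$-Lipschitz continuous, and let $p\in\mathcal H$. Let $h_n>0$ satisfy $h_n\to0$ and $\sum h_n=\infty$. Suppose that sequences $\{x_n\},\{w_n\},\{z_n\}$ in $\mathcal H$ satisfy*

$$x_{n+1}=z_n-h_nFz_n,\qquad \|w_n-x_n\|/h_n\to0,$$

*and have the following properties:*

(P1) *$\|z_n-p\|\le\|w_n-p\|$ for all large $n$;*

(P2) *if $z_{n_k}\rightharpoonup q$ and $\|w_{n_k}-p\|-\|z_{n_k}-p\|\to0$ along a subsequence, then $\langle Fp,q-p\rangle\ge0$.*

*Then $x_n\to p$.*

**Proof.** Put $a_n=\|x_n-p\|$ and $b_n=\|z_n-p\|$. Fix $\varepsilon>0$ and let

$$J=\{n:\ a_{n+1}>a_n-\varepsilon h_n\}.$$

The set $J$ is infinite, because $a_n\ge0$ and $\sum h_n=\infty$. The sequence $\{a_n\}$ decreases at every index outside $J$. Thus $a_n\le a_{m+1}$ when $m$ is the last element of $J$ before $n$, and so

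$$\limsup_{n\to\infty}a_n\le b:=\limsup_{n\in J}a_{n+1}.$$

It suffices to prove that $b\le2\varepsilon/\beta$.

For large $n\in J$, (P1) gives

$$b_n\le\|w_n-p\|\le a_n+\varepsilon h_n\le a_{n+1}+2\varepsilon h_n. \tag{1.2}$$

Expanding $a_{n+1}^2=\|z_n-p-h_nFz_n\|^2$, we obtain

$$2h_n\langle Fz_n,z_n-p\rangle-h_n^2\|Fz_n\|^2=b_n^2-a_{n+1}^2\le2b_n(b_n-a_{n+1})\le4\varepsilon h_nb_n .$$

Divide by $2h_n$, and use strong monotonicity and $\|Fz_n\|\le\|Fp\|+L_Fb_n$. This yields

$$\beta b_n^2\le2\varepsilon b_n-\langle Fp,z_n-p\rangle+h_n\big(\|Fp\|^2+L_F^2b_n^2\big). \tag{1.3}$$

Since $h_n\to0$ and $|\langle Fp,z_n-p\rangle|\le\|Fp\|b_n$, inequality (1.3) shows that $\{b_n\}_{n\in J}$ is bounded. Along $J$ we therefore have $|a_{n+1}-b_n|\le h_n\|Fz_n\|\to0$, and then $\|w_n-p\|-b_n\to0$ by (1.2).

Choose a subsequence in $J$ along which $b_n\to b$ and $z_n$ converges weakly to some $q$. Passing to the limit in (1.3) and using (P2), we get $\beta b^2\le2\varepsilon b$. □

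## 2. The algorithms and their convergence analysis

In this section we recall the two methods of [1] and verify (P1) and (P2) for each.

### 2.1. Algorithm for Lipschitz continuous operators

The assumptions, numbered as in [1], are the following.

(A1) $C\subset\mathcal H$ is nonempty, closed, and convex.

(A2) $\Omega\ne\emptyset$.

(A3) $F$ is $\beta$-strongly monotone and $L_F$-Lipschitz continuous on $\mathcal H$.

(A4) $M$ is pseudomonotone and $L_M$-Lipschitz continuous on $\mathcal H$, and

$$\{v_k\}\subset C,\ \ v_k\rightharpoonup q\quad\Longrightarrow\quad\|Mq\|\le\liminf_{k\to\infty}\|Mv_k\|. \tag{2.1}$$

(A5) $\alpha_n\in(0,1)$, $\alpha_n\to0$, and $\sum\alpha_n=\infty$; $\epsilon_n\ge0$ and $\epsilon_n/\alpha_n\to0$; $\xi_n\ge0$ and $\sum\xi_n<\infty$.

**Algorithm 2.1** (Tan and Cho [1]). Fix $\theta,\lambda_1,\gamma>0$, $\mu\in(0,1)$, $\delta\in(0,2/\mu)$, $\tau\in(\delta/2,1/\mu)$, and $x_0,x_1\in\mathcal H$. For $n\ge1$, perform the following steps.

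**Step 1.** Put $w_n=x_n+\theta_n(x_n-x_{n-1})$, where $\theta_n=\min\{\theta,\ \epsilon_n/\|x_n-x_{n-1}\|\}$, or $\theta_n=\theta$ if $x_n=x_{n-1}$.

**Step 2.** Put $y_n=P_C(w_n-\tau\lambda_nMw_n)$ and

$$\lambda_{n+1}=\min\left\{\frac{\mu\|w_n-y_n\|}{\|Mw_n-My_n\|},\ \lambda_n+\xi_n\right\}, \tag{2.2}$$

with the first entry omitted if $Mw_n=My_n$.

**Step 3.** Put $z_n=P_{T_n}(w_n-\delta\lambda_n\chi_nMy_n)$, where

$$T_n=\{x\in\mathcal H:\langle w_n-\tau\lambda_nMw_n-y_n,\,x-y_n\rangle\le0\},$$

$$c_n=w_n-y_n-\tau\lambda_n(Mw_n-My_n),\qquad\chi_n=\frac{\langle c_n,w_n-y_n\rangle}{\|c_n\|^2}.$$

**Step 4.** Put $x_{n+1}=z_n-\alpha_n\gamma Fz_n$.

**Remark 2.1.** We make two comments on this statement.

- The quotient $\chi_n$ is undefined when $c_n=0$. We then set $\chi_n=0$, although any nonnegative value would do.
- In [1] it is also required that $\gamma<2\beta/L_F^2$. We do not use this bound.

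The following notation is used from now on:

$$\rho=\delta/\tau\in(0,2),\qquad d_n=\chi_n\|c_n\|,\qquad e_n=\|w_n-z_n\|.$$

Note that $d_n\|c_n\|=\langle c_n,w_n-y_n\rangle$, also when $c_n=0$.

We need three facts about the lower-level steps. The first is due to Liu and Yang [19].

**Lemma 2.1.** *Under (A1), (A4), and (A5), the stepsizes (2.2) converge to a positive limit.*

**Proof.** We have $\lambda_{n+1}\ge\min\{\mu/L_M,\lambda_n\}$, so $\inf\lambda_n>0$. The sequence $\lambda_n+\sum_{j\ge n}\xi_j$ is nonincreasing, and the sum tends to zero. □

The next proof uses a perturbation of the test point, as in Vuong [20].

**Lemma 2.2.** *Assume (A1), and let $M$ be pseudomonotone and uniformly continuous and satisfy (2.1). Let $v_k=P_C(u_k-t_kMu_k)$, where $\{t_k\}\subset(0,\infty)$ is bounded. If $u_k\rightharpoonup q$ and $\|u_k-v_k\|/t_k\to0$, then $q\in\Omega$.*

**Proof.** We have $u_k-v_k\to0$. Hence $v_k\rightharpoonup q\in C$ and

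$$r_k:=(u_k-v_k)/t_k+Mv_k-Mu_k\to0.$$

If $Mq=0$, then $q\in\Omega$. Otherwise $\liminf\|Mv_k\|>0$ by (2.1), so for each $x\in C$,

$$\hat x_k:=x-\frac{\langle r_k,x-v_k\rangle}{\|Mv_k\|^2}Mv_k\to x.$$

By (1.1),

$$\langle Mv_k,\hat x_k-v_k\rangle=\langle Mv_k-r_k,x-v_k\rangle=t_k^{-1}\langle v_k-u_k+t_kMu_k,\,x-v_k\rangle\ge0.$$

Pseudomonotonicity gives $\langle M\hat x_k,\hat x_k-v_k\rangle\ge0$, and in the limit $\langle Mx,x-q\rangle\ge0$. Thus $q\in\Omega$ by Lemma 1.1. □

The third fact is the basic estimate for projection and contraction steps (cf. [4,6]). We state it without reference to a stepsize rule, so that it serves both algorithms.

**Lemma 2.3.** *Assume (A1), let $M$ be pseudomonotone, and let $p\in\Omega$. Let $y_n$ and $z_n$ be computed from $w_n$ as in Steps 2 and 3, with arbitrary $\lambda_n>0$. If $\chi_n\ge0$, then*

$$\|w_n-p\|^2-\|z_n-p\|^2\ge(e_n-\rho d_n)^2+\rho(2-\rho)d_n^2. \tag{2.3}$$

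*Consequently, if $\chi_n\ge0$ for all large $n$, then (P1) holds, and every subsequence as in (P2) satisfies $d_{n_k}\to0$ and $w_{n_k}\rightharpoonup q$.*

**Proof.** Drop the index $n$ and put $g=\tau\lambda My$. Then $z=P_T(w-\rho\chi g)$ and $T=\{x:\langle c-g,x-y\rangle\le0\}$. Moreover, $C\subset T$ by (1.1). We have

$$\langle w-z,z-p\rangle\ge\rho\chi\langle g,z-p\rangle\ge\rho\chi\langle g,z-y\rangle\ge\rho\chi\langle c,z-y\rangle .$$

The first inequality is (1.1) for $p\in T$. The second holds because $\langle My,y-p\rangle\ge0$ by pseudomonotonicity, and the third because $z\in T$. Since

$$\chi\langle c,z-y\rangle=d^2-\chi\langle c,w-z\rangle\ge d^2-de,$$

we obtain

$$\|w-p\|^2-\|z-p\|^2=e^2+2\langle w-z,z-p\rangle\ge e^2+2\rho(d^2-de).$$

This is (2.3), and (P1) follows from $0<\rho<2$.

Along a subsequence as in (P2), $\{z_{n_k}\}$ is bounded, so the left side of (2.3) tends to zero. Hence $d_{n_k}\to0$ and $e_{n_k}\to0$, and so $w_{n_k}\rightharpoonup q$. □

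**Theorem 2.1.** *Under (A1)–(A5), the sequence $\{x_n\}$ of Algorithm 2.1 converges strongly to the unique solution of (BVIP).*

**Proof.** Let $p$ be the solution given by Lemma 1.1. We apply Lemma 1.2 with $h_n=\gamma\alpha_n$. Step 1 gives $\|w_n-x_n\|\le\epsilon_n=o(h_n)$, so only (P1) and (P2) need to be checked.

Fix $\kappa\in(\tau\mu,1)$. By (2.2) and Lemma 2.1, for all large $n$,

$$\tau\lambda_n\|Mw_n-My_n\|\le\tau\mu\frac{\lambda_n}{\lambda_{n+1}}\|w_n-y_n\|\le\kappa\|w_n-y_n\|.$$

Thus $\langle c_n,w_n-y_n\rangle\ge(1-\kappa)\|w_n-y_n\|^2$ and $\|c_n\|\le2\|w_n-y_n\|$. It follows that $\chi_n\ge0$ and $(1-\kappa)\|w_n-y_n\|\le2d_n$.

Lemma 2.3 now gives (P1). For a subsequence as in (P2), it gives $w_{n_k}\rightharpoonup q$ and $w_{n_k}-y_{n_k}\to0$. By Lemmas 2.1 and 2.2 with $t_k=\tau\lambda_{n_k}$, we have $q\in\Omega$. Therefore $\langle Fp,q-p\rangle\ge0$, which is (P2). □

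### 2.2. Algorithm for uniformly continuous operators

Here (A4) and (A5) give way to the following assumptions.

(A6) $M$ is pseudomonotone and uniformly continuous on $\mathcal H$ and satisfies (2.1).

(A7) $\{\alpha_n\}$ and $\{\epsilon_n\}$ are as in (A5).

For $u\in\mathcal H$ and $\nu>0$, we say that $\nu$ is *accepted at* $u$ if

$$\nu\langle Mu-Mv,u-v\rangle\le\mu\|u-v\|^2,\qquad\text{where } v=P_C(u-\tau\nu Mu). \tag{2.4}$$

Otherwise $\nu$ is *rejected at* $u$.

**Algorithm 2.2** (Tan and Cho [1]). Fix $\sigma>0$ and $\ell\in(0,1)$. Proceed as in Algorithm 2.1, but replace (2.2) by the following rule: $\lambda_n$ is the first of the numbers $\sigma,\sigma\ell,\sigma\ell^2,\dots$ that is accepted at $w_n$.

Under (A6), $M$ is bounded on bounded sets. Indeed, choose $\eta>0$ such that $\|Mx-My\|\le1$ whenever $\|x-y\|\le\eta$. Subdividing the segment $[0,x]$ gives $\|Mx\|\le\|M0\|+1+\|x\|/\eta$.

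The usual rejected-step argument for Armijo rules (cf. [21]) takes the following form.

**Lemma 2.4.** *Assume (A1) and (A6). If $u_k\rightharpoonup q$, $\nu_k\to0$, and $\nu_k$ is rejected at $u_k$ for every $k$, then $q\in\Omega$. Moreover, the search in Algorithm 2.2 always terminates.*

**Proof.** Put $v_k=P_C(u_k-\tau\nu_kMu_k)$. Rejection and the Cauchy–Schwarz inequality give

$$\mu\|u_k-v_k\|/\nu_k\le\|Mu_k-Mv_k\|.$$

The right side is bounded, because $\{u_k\}$ and hence $\{v_k\}$ are bounded. Thus $u_k-v_k\to0$. By uniform continuity the right side then tends to zero, and Lemma 2.2 gives $q\in\Omega$.

If every $\sigma\ell^k$ were rejected at some $w$, the first assertion with $u_k=w$ would give $w\in\Omega$. But then $v_k=w$ by (1.1), so (2.4) holds, a contradiction. □

**Theorem 2.2.** *Under (A1)–(A3), (A6), and (A7), the sequence $\{x_n\}$ of Algorithm 2.2 converges strongly to the unique solution of (BVIP).*

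**Proof.** Let $p$ be the solution. As before, it is enough to check (P1) and (P2). By (2.4),

$$(1-\tau\mu)\|w_n-y_n\|^2\le\langle c_n,w_n-y_n\rangle=d_n\|c_n\|. \tag{2.5}$$

Hence $\chi_n\ge0$, and Lemma 2.3 gives (P1). For a subsequence as in (P2), it gives $d_{n_k}\to0$ and $w_{n_k}\rightharpoonup q$. Passing to a further subsequence, we may assume that $\lambda_{n_k}\to\lambda\in[0,\sigma]$.

If $\lambda=0$, then $\lambda_{n_k}/\ell$ is rejected at $w_{n_k}$ for large $k$, and $q\in\Omega$ by Lemma 2.4.

If $\lambda>0$, observe that $\{w_{n_k}\}$, $\{y_{n_k}\}$, and hence $\{c_{n_k}\}$ are bounded. Then (2.5) gives $w_{n_k}-y_{n_k}\to0$, and $q\in\Omega$ by Lemma 2.2.

In both cases $\langle Fp,q-p\rangle\ge0$, which is (P2). □

Both theorems specialize to viscosity methods for (VIP).

**Corollary 2.1.** *Let $f:\mathcal H\to\mathcal H$ be a contraction with constant $\omega\in[0,1)$. Replace Step 4 by $x_{n+1}=\alpha_nf(z_n)+(1-\alpha_n)z_n$. Assume (A1) and (A2), together with (A4) and (A5) for Algorithm 2.1, or (A6) and (A7) for Algorithm 2.2. Then $\{x_n\}$ converges strongly to the unique point $p$ with $p=P_\Omega f(p)$.*

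**Proof.** Take $\gamma=1$ and $F=I-f$, which is $(1-\omega)$-strongly monotone and $(1+\omega)$-Lipschitz continuous. By (1.1), (BVIP) is then equivalent to $p=P_\Omega f(p)$. □

**Remark 2.2.** We compare the above argument with that of [1].

(i) Lemma 1.2 replaces Yamada's lemma, the Saejung–Yotkaew lemma, the induction proving boundedness, the recursions (2.12) and (2.13) of [1], and the step that compares $x_{n_k+1}$ with $x_{n_k}$. The inertial term enters only in (1.2).

(ii) Every supporting lemma is proved here, including the stepsize, weak-limit, and line-search results that [1] takes from other papers.

(iii) Any $\gamma>0$ is allowed, and Corollary 2.1 allows $\omega<1$ where [1] asks for $\omega<\sqrt5-2$. These are minor gains, since they can also be obtained by rescaling $\gamma$ and $\alpha_n$.

## 3. Theoretical examples

Two examples explain why our intermediate statements differ from those of [1].

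**Example 3.1.** For Algorithm 2.2, Lemma 2.7 of [1] asserts that $\|c_n\|\le(1+\tau\mu)\|w_n-y_n\|$. The test (2.4) does not imply this.

Let $\mathcal H=C=\mathbb R^2$ and $M=KR$, where $K>0$ and $R$ is the rotation by $\pi/2$. Then (A6) holds and $\Omega=\{0\}$. The left side of (2.4) vanishes, so $\lambda_n=\sigma$. With $s=\tau\sigma K$ and $x_0=x_1\ne0$, we have

$$\|w_1-y_1\|=s\|w_1\|\ne0,\qquad\|c_1\|=\sqrt{1+s^2}\,\|w_1-y_1\|.$$

The asserted bound therefore fails for large $K$. So does [1, Lemma 2.8], which would give

$$\|z_1\|^2\le\left(1-\rho(2-\rho)\frac{(1-\tau\mu)^2}{(1+\tau\mu)^2}\,s^2\right)\|w_1\|^2<0.$$

Our proof of Theorem 2.2 uses only the boundedness of $\{c_{n_k}\}$, and shows that the theorem itself is correct.

**Example 3.2.** For Algorithm 2.1, the inequality in (P1) can fail at early iterations. Take $\mathcal H=C=\mathbb R$, $M=I$, $\tau=1$, $\mu=1/2$, $\delta=3/2$, $\lambda_1=2$, and $x_0=x_1=1$. Then $p=0$ and

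$$w_1=1,\qquad y_1=-1,\qquad c_1=-2,\qquad\chi_1=-1,\qquad z_1=-2.$$

Hence $|z_1-p|>|w_1-p|$. Thus [1, Lemma 2.4] should be read for large $n$ only, which is all that Lemma 1.2 requires.

## 4. Conclusions

We have proved both strong convergence theorems of Tan and Cho under their original assumptions. The upper level is handled by one inequality, (1.3), at the indices where the distance to the solution fails to drop sufficiently. The lower level enters only through (P1) and (P2). Lemma 1.2 therefore applies to any other inner step with these two properties.

## References

[1] Tan B, Cho SY. Two adaptive modified subgradient extragradient methods for bilevel pseudomonotone variational inequalities with applications. Commun Nonlinear Sci Numer Simul 2022;107:106160.

[2] Korpelevich GM. The extragradient method for finding saddle points and other problems. Èkon Mat Metody 1976;12:747–56.

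[3] Censor Y, Gibali A, Reich S. The subgradient extragradient method for solving variational inequalities in Hilbert space. J Optim Theory Appl 2011;148:318–35.

[4] Dong QL, Jiang D, Gibali A. A modified subgradient extragradient method for solving the variational inequality problem. Numer Algorithms 2018;79:927–40.

[5] He BS. A class of projection and contraction methods for monotone variational inequalities. Appl Math Optim 1997;35:69–76.

[6] Cai X, Gu G, He B. On the $O(1/t)$ convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators. Comput Optim Appl 2014;57:339–63.

[7] Thong DV, Hieu DV. A strong convergence of modified subgradient extragradient method for solving bilevel pseudomonotone variational inequality problems. Optimization 2020;69:1313–34.

[8] Yamada I. The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently parallel algorithms in feasibility and optimization and their applications. Amsterdam: Elsevier; 2001, p. 473–504.

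[9] Saejung S, Yotkaew P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. Nonlinear Anal 2012;75:742–50.

[10] Aoyama K, Kohsaka F. Viscosity approximation process for a sequence of quasinonexpansive mappings. Fixed Point Theory Appl 2014;2014:17.

[11] Cegielski A. Application of quasi-nonexpansive operators to an iterative method for variational inequality. SIAM J Optim 2015;25:2165–81.

[12] Cegielski A, Reich S, Zalas R. Regular sequences of quasi-nonexpansive operators and their applications. SIAM J Optim 2018;28:1508–32.

[13] Gibali A, Reich S, Zalas R. Outer approximation methods for solving variational inequalities in Hilbert space. Optimization 2017;66:417–37.

[14] Barros P, Guigues V, Behling R, Santos LR. New operator designs for Halpern iterations with explicit rates under Hölder error bounds. 2026, arXiv:2601.14451.

[15] Maingé PE. Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal 2008;16:899–912.

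[16] Shor NZ. Minimization methods for non-differentiable functions. Berlin: Springer; 1985.

[17] Solodov M. An explicit descent method for bilevel convex optimization. J Convex Anal 2007;14:227–37.

[18] Cottle RW, Yao JC. Pseudo-monotone complementarity problems in Hilbert space. J Optim Theory Appl 1992;75:281–95.

[19] Liu H, Yang J. Weak convergence of iterative methods for solving quasimonotone variational inequalities. Comput Optim Appl 2020;77:491–508.

[20] Vuong PT. On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities. J Optim Theory Appl 2018;176:399–409. Corrigendum: 2020;185:300–1.

[21] Cai G, Dong QL, Peng Y. Strong convergence theorems for solving variational inequality problems with pseudo-monotone and non-Lipschitz operators. J Optim Theory Appl 2021;188:447–72.
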